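\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\YY{\mathcal{Y}}
\newcommand\WW{\mathcal{W}}
\newcommand\MM{\mathcal{M}}
\newcommand\TT{\mathcal{T}}
\newcommand\CC{\mathcal{C}}
\newcommand\opA{\mathtt{A}}
\newcommand\opB{\mathtt{B}}
\newcommand\opE{\mathtt{E}}
\newcommand\opH{\mathtt{H}}
\newcommand\opL{\mathtt{L}}
\newcommand\opS{\mathtt{S}}
\newcommand\opT{\mathtt{T}}
\newcommand\Xad{X_{\textup{ad}}}
\newcommand\Uad{U_{\textup{ad}}}
\newcommand\Oi{\Omega_{\textup{i}}}
\newcommand\Os{\Omega_{\textup{s}}}
\newcommand\norm[1]{\left\Vert#1\right\Vert}
\newcommand\dual[2]{\left\langle#1,#2\right\rangle}
\newcommand\linop[2]{\mathbb L[#1,#2]}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\conv}{conv}
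\DeclareMathOperator{\cone}{cone}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\allowdisplaybreaks

\begin{document}

\title{Inverse optimal control: complementary multipliers\\
and sharp stationarity conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local minimizers of inverse optimal control problems with finitely many
parameters and pointwise control bounds are known to be Clarke-stationary,
while strong stationarity may fail. Here, we determine all cones in the plane
which, imposed pointwise on the two biactive multipliers, give a necessary
optimality condition for this problem class. In particular, the multipliers can
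be chosen such that their product vanishes almost everywhere, and one can
additionally prescribe at each point which of them has the sign required by
strong stationarity. This condition is strictly stronger than pointwise
Mordukhovich-stationarity, and its finite-dimensional analogue is not necessary
for optimality. Mordukhovich-stationarity itself turns out to be equivalent to
Clarke-stationarity. We first prove an exact bang-bang principle for inclusions
involving a compact operator and then apply it to the multiplier system.
\end{abstract}

\section{Which sign conditions hold in inverse optimal control?}

In inverse optimal control, parameters of an optimal control problem are
reconstructed from information about its solution. If the control is subject to
pointwise bounds, the lower level optimality system contains complementarity
conditions in a Lebesgue space. The stationarity systems of the bilevel problem
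then differ only in what they require of two multipliers $\bar\xi$ and $\bar w$
on the biactive set, where a bound is attained and the lower level multiplier
vanishes. As in finite dimensions, see \cite{ScheelScholtes,Harder}, the common
notions are weak (W-), Clarke- (C-), Mordukhovich- (M-), and strong (S-)
stationarity. Each of them confines the pair of multipliers to a cone in $\R^2$.

C-stationarity of local minimizers was established for several inverse optimal
control problems in \cite{DHMW,HW19}. Mehlitz and Wachsmuth
\cite[Theorem~4.13]{MW} proved it for the problem of identifying finitely many
weights in a convex lower level objective, which is the problem studied here.
For a recent treatment with ordinary differential equations, also leading to
C-stationarity, see \cite{YuWang}. S-stationarity can fail, see
\cite[Section~3.2]{HW19}, and the limiting normal cone yields only
W-stationarity, see \cite{MW18}. The question of pointwise M-stationarity was
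raised in \cite[Remark~4.14]{MW}. Harder and Wachsmuth \cite{HW21} obtained
M-stationarity for a different inverse problem, whose parameter is a function,
under structural assumptions which involve positivity of the governing operator.
In finite dimensions, conditions between M- and S-stationarity are available, see
\cite{Gfrerer,Harder}. The closest to ours are those of Harder \cite{Harder}, who
used the Poincar\'e--Miranda theorem to confine the multipliers to the union of
the quadrant of S-stationarity and one prescribed ray of the opposite quadrant.

For the problem class of \cite{MW}, we decide for every cone in $\R^2$ whether it
gives a necessary optimality condition, see Theorem~\ref{thm:classification}.
Among the subcones of the cone of C-stationarity, the minimal valid ones consist
of three rays: the two edges of the quadrant of S-stationarity and one arbitrary
ray of the opposite quadrant. Thus, Harder's conditions hold in this
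infinite-dimensional setting, and the whole interior of the quadrant can be
deleted from them. In particular, every local minimizer has multipliers with
\[
  \bar\xi\,\bar w=0\qquad\text{almost everywhere},
\]
see Theorem~\ref{thm:main}. The third ray may vary from point to point, and the
resulting family of conditions is equivalent to the absence of first-order
descent directions. We also show that M-stationarity does not exclude a single
C-stationary point, see Theorem~\ref{thm:CM}, whereas each of the three-ray
conditions is strictly stronger. No positivity assumption or constraint
qualification is needed. We do use that there are only finitely many parameters,
so the problem in \cite{HW21} is not covered.

The main tool is an exact bang-bang principle, Theorem~\ref{thm:bangbang}.
Bressan and Piccoli \cite{BressanPiccoli} proved the bang-bang property for
differential inclusions under a concavity condition, and our assumption is in the
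same spirit. Selecting an extremal solution as the unique optimizer of a linear
functional is a known idea, see \cite{BMN}, and exposed points are used to
construct M-stationary multipliers in \cite{HW21}. In our setting, the solution
sets need not be convex, and we prove extremality by a fixed point argument.

\section{Notation and preliminaries}

Throughout, $\Omega\subset\R^d$ is a bounded domain. The norm and the inner
product of $L^2(\Omega)$ are $\norm{\cdot}$ and $\dual{\cdot}{\cdot}$. The same
symbols are used for operator norms and dual pairings. Relations between
functions are understood almost everywhere, and $\chi_G$ is the characteristic
function of $G\subset\Omega$. We write $\linop{\mathcal X}{\YY}$ for the bounded
linear operators between two Banach spaces and $\opA^\star$ for the adjoint of
$\opA$. The Euclidean norm is $|\cdot|_2$.

A \emph{cone} is a nonempty set $\CC$ with $t\CC\subset\CC$ for all $t\ge0$. It
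need not be closed or convex. We denote the polar cone by $\CC^\circ$, the normal
cone to a convex set $A$ by $\mathcal N_A$, and the projection onto a closed
convex set $A$ by $\Pi_A$. For a closed convex cone $\TT\subset\R^n$ and
$z\in\R^n$, we have
\begin{equation}\label{eq:moreau}
  z\cdot\Pi_\TT(z)=|\Pi_\TT(z)|_2^2,
  \qquad
  \Pi_\TT(z)=0\iff z\in\TT^\circ.
\end{equation}
For $t\in\R$, let $t^+:=\max(t,0)$, $t^-:=\max(-t,0)$, and
$\vartheta(t):=\Pi_{[0,1]}(t)$. Then $0\le t^+-\vartheta(t)t\le1$.

If $a_k\to a$ and $r_k\to r$ in $L^2(\Omega)$ and $\{a_k\}$ is bounded in
$L^\infty(\Omega)$, then $a_kr_k\to ar$ in $L^2(\Omega)$ by dominated
convergence. This gives the continuity of the maps $U$ constructed below. We also
need two classical theorems.

\emph{Schaefer's theorem} \cite[Theorem~11.3]{GT}. Let $\Lambda$ be a continuous
map of a Banach space into itself which sends bounded sets to relatively compact
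sets. If the set of all $x$ satisfying $x=t\Lambda(x)$ for some $t\in[0,1]$ is
bounded, then $\Lambda$ has a fixed point.

\emph{Mazur's theorem} \cite[Theorem~1.20]{Phelps}. A continuous convex function
on a separable Banach space is G\^ateaux differentiable on a dense set.

\section{Compact inclusions in Lebesgue spaces}\label{sec:abstract}

We study the set $\MM$ of all $\zeta\in L^2(\Omega)$ which satisfy
\begin{equation}\label{eq:inclusion}\tag{INC}
  m_1(R(\zeta))\le\zeta\le m_2(R(\zeta)),
  \qquad\text{where}\quad R(\zeta):=g-\opT\zeta.
\end{equation}
Here, $m_i(r)$ stands for the function $\omega\mapsto m_i(\omega,r(\omega))$.
We look for solutions which meet finitely many additional conditions, expressed
through an operator $\opL$.

\begin{assumption}\label{ass:abstract}
Let $g\in L^2(\Omega)$ and $\opL\in\linop{L^2(\Omega)}{\R^n}$, and let
$\opT\in\linop{L^2(\Omega)}{L^2(\Omega)}$ be compact. The functions
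$m_1,m_2\colon\Omega\times\R\to\R$ are measurable in the first argument and
satisfy $m_1\le m_2$. There is $\ell>0$ such that, for all $\omega\in\Omega$, both
functions $m_i(\omega,\cdot)$ are $\ell$-Lipschitz and vanish at $0$. Moreover,
$m_1(\omega,\cdot)$ is concave and $m_2(\omega,\cdot)$ is convex.
\end{assumption}

The set $\MM$ is in general not convex, but it is weakly sequentially closed.
Indeed, $\zeta_k\rightharpoonup\zeta$ implies
$m_i(R(\zeta_k))\to m_i(R(\zeta))$ in $L^2(\Omega)$, and pointwise inequalities
are preserved under weak limits.

\subsection{Existence theory}

The next lemma produces an element of $\MM$ from a feedback law $U$ which
depends on a direction $h\in\R^n$. It will be applied twice.

\begin{lemma}\label{lem:fixed}
Let $\TT\subset\R^n$ be a closed convex cone and let $c\in\R^n$. Let
$U\colon L^2(\Omega)\times\R^n\to L^2(\Omega)$ be continuous with
$m_1(r)\le U(r,h)\le m_2(r)$ for all $r$ and $h$. Assume that there is $C>0$ with
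the following properties.
\begin{enumerate}
\item[(a)] If $m_1(tR(\zeta))\le\zeta\le m_2(tR(\zeta))$ for some $t\in[0,1]$,
  then $\norm\zeta\le C$.
\item[(b)] If $h\in\TT$ and $\zeta=U(R(\zeta),h)$, then
  $h\cdot(c+\opL\zeta)\ge-C$.
\end{enumerate}
Then there are $\bar\zeta\in\MM$ with $-c-\opL\bar\zeta\in\TT^\circ$ and
sequences $\{h_k\}\subset\TT$ and $\{\zeta_k\}\subset\MM$ such that
$\zeta_k=U(R(\zeta_k),h_k)$ and $\zeta_k\rightharpoonup\bar\zeta$.
\end{lemma}
\begin{proof}
Fix $k\in\N$ and define a continuous self-map of $L^2(\Omega)\times\R^n$ by
\[
  \Lambda_k(r,h):=\bigl(R(U(r,h)),\;k\,\Pi_\TT(-c-\opL U(r,h))\bigr).
\]
Since $\norm{U(r,h)}\le\ell\norm r$ and $\opT$ is compact, $\Lambda_k$ sends
bounded sets to relatively compact sets. Suppose that $(r,h)=t\Lambda_k(r,h)$ with
$t\in[0,1]$, and put $\zeta:=U(r,h)$. Then $r=tR(\zeta)$, so (a) gives
$\norm\zeta\le C$. This bounds $(r,h)$ independently of $t$. By Schaefer's
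theorem, $\Lambda_k$ has a fixed point $(r_k,h_k)$.

Set $\zeta_k:=U(r_k,h_k)$. Then $r_k=R(\zeta_k)$, $h_k\in\TT$,
$\zeta_k\in\MM$, and $\norm{\zeta_k}\le C$. From \eqref{eq:moreau} and (b), we get
\[
  k\,|\Pi_\TT(-c-\opL\zeta_k)|_2^2=-h_k\cdot(c+\opL\zeta_k)\le C.
\]
A subsequence of $\{\zeta_k\}$ converges weakly to some $\bar\zeta\in\MM$. The
estimate yields $\Pi_\TT(-c-\opL\bar\zeta)=0$, and the claim follows from
\eqref{eq:moreau}.
\end{proof}

\subsection{How to find bang-bang solutions}

We call $\zeta\in\MM$ \emph{bang-bang} if, at almost every point, at least one of
the two inequalities in \eqref{eq:inclusion} is an equality. We start with the
case $\ell\norm\opT\le1/2$. In this case, each $\zeta$ as in condition (a) of
Lemma~\ref{lem:fixed} satisfies
$\norm\zeta\le\ell\norm{R(\zeta)}\le\ell\norm g+\tfrac12\norm\zeta$, i.e.
\begin{equation}\label{eq:bound}
  \norm\zeta\le2\ell\norm g.
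\end{equation}
Hence, (a) holds and $\MM$ is bounded.

\begin{lemma}\label{lem:unique}
Assume that $\ell\norm\opT\le1/2$. If $\zeta_0\in\MM$ is the only
$\zeta\in\MM$ with $\opL\zeta=\opL\zeta_0$, then $\zeta_0$ is bang-bang.
\end{lemma}
\begin{proof}
Suppose that $\zeta_0$ is not bang-bang, and set $r_0:=R(\zeta_0)$. Since the
Lebesgue measure has no atoms, there are $\delta>0$ and disjoint sets
$G_1,\dots,G_{n+1}\subset\Omega$ of positive measure on which
$m_1(r_0)+\delta\le\zeta_0\le m_2(r_0)-\delta$. Define
$\opE\in\linop{\R^{n+1}}{L^2(\Omega)}$ by $\opE s:=\delta\sum_is_i\chi_{G_i}$.
For every unit vector $s$, we have
\begin{equation}\label{eq:room}
  \opE s\neq0,\qquad |\opE s|\le\delta,\qquad
  m_1(r_0)\le\zeta_0+\opE s\le m_2(r_0).
\end{equation}
Let $a_i(\omega)$ be the right derivative of $m_i(\omega,\cdot)$ at
$r_0(\omega)$. The functions $a_i$ are measurable with $|a_i|\le\ell$. By
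concavity and convexity, all $r\in L^2(\Omega)$ satisfy
\begin{equation}\label{eq:support}
  m_1(r)\le m_1(r_0)+a_1(r-r_0),\qquad m_2(r)\ge m_2(r_0)+a_2(r-r_0).
\end{equation}

We first construct a feedback law. For $h\in\R^n$, consider the equation
\begin{equation}\label{eq:adjoint}
  q=\opL^\star h-\opT^\star(a_2q^+-a_1q^-).
\end{equation}
Its right-hand side is $\frac12$-Lipschitz in $q\in L^2(\Omega)$. Thus, there is
a unique solution $q(h)$, and it is Lipschitz continuous in $h$. The range of the
Lipschitz map $\R^n\ni h\mapsto-\opE^\star q(h)\in\R^{n+1}$ is a null set, so we
can pick $e\in\R^{n+1}$ outside of it. Then
\[
  s(h):=\frac{e+\opE^\star q(h)}{|e+\opE^\star q(h)|_2}
\]
is a unit vector which depends continuously on $h$, and
\begin{equation}\label{eq:s}
  \dual{q(h)}{\opE s(h)}=|e+\opE^\star q(h)|_2-e\cdot s(h)\ge-|e|_2.
\end{equation}
We set
\begin{align*}
  a(h)&:=a_1+\vartheta(q(h))(a_2-a_1),\\
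  V(r,h)&:=\zeta_0+\opE s(h)+a(h)(r-r_0),\\
  U(r,h)&:=\max\bigl(m_1(r),\min(m_2(r),V(r,h))\bigr).
\end{align*}
We have $|a(h)|\le\ell$, the map $U$ is continuous, and
$m_1(r)\le U(r,h)\le m_2(r)$. On $\{q(h)\le0\}$, \eqref{eq:room} and
\eqref{eq:support} give $V(r,h)\ge m_1(r)$ and, thus, $U(r,h)\le V(r,h)$. On
$\{q(h)\ge1\}$, they give $V(r,h)\le m_2(r)$ and, thus, $U(r,h)\ge V(r,h)$.
Consequently,
\begin{equation}\label{eq:sign}
  q(h)\bigl(U(r,h)-V(r,h)\bigr)\ge0\qquad\text{outside of }\{0<q(h)<1\}.
\end{equation}

Next, we verify condition (b) of Lemma~\ref{lem:fixed} for $\TT:=\R^n$ and
$c:=-\opL\zeta_0$. Let $\zeta=U(r,h)$ with $r=R(\zeta)$, and abbreviate $q:=q(h)$
and $v:=a_2q^+-a_1q^-$. Using \eqref{eq:adjoint} and
$\opT(\zeta-\zeta_0)=-(r-r_0)$, we find
\[
  h\cdot\opL(\zeta-\zeta_0)
  =\dual{q+\opT^\star v}{\zeta-\zeta_0}
  =\dual q{\opE s(h)}+\int_\Omega\eta\,\mathrm d\omega,
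\]
where $\eta:=q\,(\zeta-\zeta_0-\opE s(h))-v\,(r-r_0)$. Outside of $\{0<q<1\}$, we
have $v=a(h)q$, so $\eta=q\,(U(r,h)-V(r,h))\ge0$ by \eqref{eq:sign}. On
$\{0<q<1\}$, we have $|\eta|\le|\zeta-\zeta_0|+\delta+\ell|r-r_0|$. Since $\zeta$
lies in the bounded set $\MM$ and $\Omega$ has finite measure, the integral of
$\eta$ is bounded from below independently of $h$ and $\zeta$. Together with
\eqref{eq:s}, this proves (b).

Lemma~\ref{lem:fixed} now provides $\zeta_k=U(R(\zeta_k),h_k)$ converging weakly
to some $\bar\zeta\in\MM$ with $\opL\bar\zeta=\opL\zeta_0$. By assumption,
$\bar\zeta=\zeta_0$. Since $\opT$ is compact, $R(\zeta_k)\to r_0$. Along a
subsequence, $s(h_k)$ converges to a unit vector $\bar s$. Hence,
$V(R(\zeta_k),h_k)\to\zeta_0+\opE\bar s$ and $m_i(R(\zeta_k))\to m_i(r_0)$ in
$L^2(\Omega)$. By \eqref{eq:room}, this yields
$\zeta_k\to\zeta_0+\opE\bar s\ne\zeta_0$, which contradicts
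$\zeta_k\rightharpoonup\zeta_0$.
\end{proof}

Both hypotheses of the lemma can be enforced by enlarging $\opL$.

\begin{theorem}\label{thm:bangbang}
Under Assumption~\ref{ass:abstract}, for each $\hat\zeta\in\MM$ there is a
bang-bang element $\zeta_0\in\MM$ with $\opL\zeta_0=\opL\hat\zeta$.
\end{theorem}
\begin{proof}
Write $\opT=\opT_0+\opT_1$, where $\opT_0$ has finite rank and
$\ell\norm{\opT_1}\le1/2$. Let $\MM_1$ be the solution set of
\eqref{eq:inclusion} with $R$ replaced by
$R_1(\zeta):=(g-\opT_0\hat\zeta)-\opT_1\zeta$, and define
\[
  Z:=\{\zeta\in\MM_1\mid\opL\zeta=\opL\hat\zeta,\ \opT_0\zeta=\opT_0\hat\zeta\}.
\]
We have $R_1(\zeta)=R(\zeta)$ whenever $\opT_0\zeta=\opT_0\hat\zeta$. Thus,
$\hat\zeta\in Z\subset\MM$. The set $Z$ is weakly sequentially closed, and it is
bounded by \eqref{eq:bound}, applied to $\MM_1$. Therefore,
\[
  L^2(\Omega)\ni\phi\mapsto\max_{\zeta\in Z}\dual\phi\zeta
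\]
is well-defined, convex, and continuous. By Mazur's theorem, it is G\^ateaux
differentiable at some $\phi$. Every maximizer of $\dual\phi\cdot$ over $Z$ is a
subgradient at $\phi$, so there is exactly one maximizer $\zeta_0$. Hence, no
other element of $\MM_1$ has the same image as $\zeta_0$ under the finite-rank
operator $\zeta\mapsto(\opL\zeta,\opT_0\zeta,\dual\phi\zeta)$. Applying
Lemma~\ref{lem:unique} to $\MM_1$ and this operator shows that $\zeta_0$ is
bang-bang with respect to $R_1$. Since $R_1(\zeta_0)=R(\zeta_0)$, the proof is
complete.
\end{proof}

\section{Sharp stationarity conditions in inverse optimal control}

Following \cite[Section~4]{MW}, we consider for $x\in\R^n_+$ the lower level
problem
\begin{equation}\label{eq:lower}\tag{P$(x)$}
\begin{aligned}
  x\cdot j(y)+\tfrac\sigma2\norm u^2&\,\to\,\min_{y,u}\\
  \opA y-\opB u&\,=\,0\\
  u&\,\in\,\Uad
\end{aligned}
\end{equation}
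with solution set $\Psi(x)$, and the inverse optimal control problem
\begin{equation}\label{eq:IOC}\tag{IOC}
\begin{aligned}
  F(x,y,u)&\,\to\,\min_{x,y,u}\\
  x&\,\in\,\Xad\\
  (y,u)&\,\in\,\Psi(x).
\end{aligned}
\end{equation}

\begin{assumption}\label{ass:IOC}
The spaces $\YY$ and $\WW$ are reflexive Banach spaces,
$\opA\in\linop\YY\WW$ is an isomorphism, $\opB\in\linop{L^2(\Omega)}\WW$ is
compact, and $\sigma>0$. The map $j\colon\YY\to\R^n$ is twice continuously
Fr\'echet differentiable with convex, nonnegative components, and
$F\colon\R^n\times\YY\times L^2(\Omega)\to\R$ is Fr\'echet differentiable. The
set $\Xad\subset\R^n_+$ is nonempty and convex. The bounds
$u_a,u_b\colon\Omega\to\overline\R$ are measurable, and
$\Uad:=\{u\in L^2(\Omega)\mid u_a\le u\le u_b\}$ is nonempty.
\end{assumption}

In contrast to \cite[Assumption~4.1]{MW}, neither convexity of $F$ nor
compactness of $\Xad$ is required. Convexity of $\Xad$ is implicit in \cite{MW},
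where the normal cone of convex analysis is used. For nonconvex sets, see
Remark~\ref{rem:nonconvex}. By an \emph{instance} of \eqref{eq:IOC}, we mean a
choice of data satisfying Assumption~\ref{ass:IOC}.

\subsection{The lower level problem}

Let $\opS:=\opA^{-1}\opB$. For each $x\in\R^n_+$, problem \eqref{eq:lower} has a
unique solution $(\opS\psi(x),\psi(x))$, see \cite[Lemma~4.2]{MW}. By convexity,
$u=\psi(x)$ is characterized by
\begin{equation}\label{eq:projection}
  u=\Pi_{[u_a,u_b]}(b(x,u)),\qquad
  b(x,u):=-\sigma^{-1}\opS^\star j'(\opS u)^\star x.
\end{equation}
From now on, $(\bar x,\bar y,\bar u)$ is a feasible point of \eqref{eq:IOC}, and
all derivatives of $F$ are evaluated there. The lower level multipliers are the
unique $\bar p\in\WW^\star$ and $\bar\lambda\in L^2(\Omega)$ with
\[
  j'(\bar y)^\star\bar x+\opA^\star\bar p=0,\qquad
  \sigma\bar u-\opB^\star\bar p+\bar\lambda=0,\qquad
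  \bar\lambda\in\mathcal N_{\Uad}(\bar u).
\]
They satisfy $\bar b:=b(\bar x,\bar u)=\bar u+\bar\lambda/\sigma$. We split
$\Omega$ into the inactive, the strongly active, and the biactive set,
\[
  \Oi:=\{u_a<\bar u<u_b\},\qquad
  \Os:=\{\bar\lambda\ne0\}\cup\{u_a=u_b\},\qquad
  \Omega_0:=\Omega\setminus(\Oi\cup\Os).
\]
To treat both bounds at once, let $\nu:=-1$ on $\Omega_0\cap\{\bar u=u_a\}$ and
$\nu:=1$ elsewhere. With $\opS_\nu\zeta:=\opS(\nu\zeta)$ and
$\opH:=\sum_i\bar x_ij_i''(\bar y)\in\linop\YY{\YY^\star}$, we define
\[
  \opT:=\sigma^{-1}\opS_\nu^\star\opH\opS_\nu,\qquad
  \opL:=\sigma^{-1}j'(\bar y)\opS_\nu,\qquad
  g:=-\nu\,(F'_u+\opS^\star F'_y),\qquad
  c:=F'_x.
\]
The operator $\opT$ is compact, self-adjoint, and positive semidefinite. As
before, $R(\zeta):=g-\opT\zeta$. Finally, let
$\pi(q):=\chi_{\Oi}q+\chi_{\Omega_0}q^+$. This is the projection in $L^2(\Omega)$
onto the cone $K:=\{v\mid v=0\text{ on }\Os,\ v\ge0\text{ on }\Omega_0\}$.

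The following sensitivity result is of a classical type, see
\cite{Haraux,Mignot}. We include a proof for our setting.

\begin{lemma}\label{lem:derivative}
For each $h\in\R^n$, the system
\begin{equation}\label{eq:linearized}
  q=\opL^\star h-\opT v,\qquad v=\pi(q)
\end{equation}
has a unique solution $(q_h,v_h)\in L^2(\Omega)^2$, which is Lipschitz continuous
in $h$. If $t_k\downarrow0$, $h_k\to h$, and $x_k:=\bar x+t_kh_k\in\R^n_+$, then
$(\psi(x_k)-\bar u)/t_k\to-\nu v_h$ in $L^2(\Omega)$.
\end{lemma}
\begin{proof}
The equation $v=\pi(\opL^\star h-\opT v)$ means that $v\in K$ and
$\dual{v+\opT v-\opL^\star h}{v'-v}\ge0$ for all $v'\in K$. This variational
inequality is coercive, which gives the first claim.

Set $u_k:=\psi(x_k)$ and $y_k:=\opS u_k$. We add the variational inequalities
characterizing $u_k$ and $\bar u$ and use the monotonicity of
$y\mapsto j'(y)^\star x_k$ to obtain
\[
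  \sigma\norm{u_k-\bar u}^2
  \le\dual{j'(\bar y)^\star\bar x-j'(y_k)^\star x_k}{y_k-\bar y}
  \le(\bar x-x_k)\cdot j'(\bar y)\opS(u_k-\bar u).
\]
Thus, $v^k:=-\nu(u_k-\bar u)/t_k$ is bounded. Consider any subsequence along which
$v^k\rightharpoonup v$. Compactness of $\opS$ gives
$(y_k-\bar y)/t_k\to-\opS_\nu v$, and the differentiability of $j'$ yields
\[
  q^k:=-\nu\,(b(x_k,u_k)-\bar b)/t_k\to q:=\opL^\star h-\opT v
  \qquad\text{in }L^2(\Omega).
\]
By \eqref{eq:projection}, we have $v^k=\pi_k(q^k)$, where
$\pi_k(q'):=-\nu\,(\Pi_{[u_a,u_b]}(\bar b-t_k\nu q')-\bar u)/t_k$. The maps $\pi_k$
are pointwise nonexpansive and vanish at $0$. Inspecting $\Oi$, $\Os$, and
$\Omega_0$ separately shows that $\pi_k(q)\to\pi(q)$ pointwise. By dominated
convergence,
\[
  \|v^k-\pi(q)\|\le\|q^k-q\|+\norm{\pi_k(q)-\pi(q)}\to0.
\]
Hence, $v=\pi(q)=v_h$. Since the limit does not depend on the subsequence, the
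whole sequence converges.
\end{proof}

Let $\TT:=\cl\cone(\Xad-\{\bar x\})$ be the tangent cone to $\Xad$ at $\bar x$, so
that $\TT^\circ=\mathcal N_{\Xad}(\bar x)$. For sequences as in
Lemma~\ref{lem:derivative}, the reduced objective
$\Phi(x):=F(x,\opS\psi(x),\psi(x))$ satisfies
\begin{equation}\label{eq:D}
  \frac{\Phi(x_k)-\Phi(\bar x)}{t_k}\to D(h):=c\cdot h+\dual g{v_h}.
\end{equation}
The point $(\bar x,\bar y,\bar u)$ is called \emph{B-stationary} if $D(h)\ge0$
for all $h\in\TT$. By \eqref{eq:D} and the convergence $\psi(x_k)\to\bar u$, every
local minimizer of \eqref{eq:IOC} is B-stationary.

\subsection{The multiplier system and its reduction}

\begin{definition}\label{def:stationarity}
A tuple $(\bar z,\bar\mu,\bar\rho,\bar w,\bar\xi)\in
\R^n\times\YY\times\WW^\star\times L^2(\Omega)^2$ is a \emph{W-multiplier} for
$(\bar x,\bar y,\bar u)$ if
\begin{subequations}\label{eq:W}
\begin{align}
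  0&=F'_x+\bar z+j'(\bar y)\bar\mu,\label{eq:Wx}\\
  0&=F'_y+\opA^\star\bar\rho+\opH\bar\mu,\label{eq:Wy}\\
  0&=F'_u+\sigma\bar w-\opB^\star\bar\rho+\bar\xi,\label{eq:Wu}\\
  0&=\opA\bar\mu-\opB\bar w,\label{eq:Wp}\\
  \bar z&\in\mathcal N_{\Xad}(\bar x),\qquad
  \bar\xi=0\ \text{ on }\Oi,\qquad\bar w=0\ \text{ on }\Os.\label{eq:Wsets}
\end{align}
\end{subequations}
Let $\CC\subset\R^2$ be a cone, which may depend on $\omega\in\Omega$. The point
$(\bar x,\bar y,\bar u)$ is \emph{stationary for $\CC$} if it has a W-multiplier
with
\[
  \nu\,(\bar\xi,\sigma\bar w)\in\CC\qquad\text{a.e.\ on }\Omega_0.
\]
\end{definition}

C-, M-, and S-stationarity correspond to the cones
\[
  \CC_{\textup C}:=\R^2_+\cup(-\R^2_+),\qquad
  \CC_{\textup M}:=\R^2_+\cup\CC_\perp,\qquad
  \CC_{\textup S}:=\R^2_+,
\]
where $\CC_\perp:=\{(s,t)\in\R^2\mid st=0\}$. If $u_a<u_b$ almost everywhere, then
W-, C-, and S-stationarity agree with \cite[Definition~4.10]{MW}. Otherwise,
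\eqref{eq:W} is slightly more demanding than the W-stationarity system given
there, since we require $\bar w=0$ on all of $\{u_a=u_b\}$.

For $\theta\in\R$, put $\tau(\theta):=(1-\theta,\theta)$. Given a measurable
function $\kappa\colon\Omega\to[0,1]$, we define pointwise the cones
\[
  P_\kappa:=\R^2_+\cup(-\R_+\tau(\kappa)),\qquad
  Y_\kappa:=\bd P_\kappa=\R_+(1,0)\cup\R_+(0,1)\cup(-\R_+\tau(\kappa)).
\]
Up to sign conventions, the $P_\kappa$ are the cones used in \cite{Harder} in
finite dimensions. The $Y_\kappa$ are the three-ray cones announced in the
introduction.

The next lemma expresses \eqref{eq:W} in terms of a single unknown and relates it
to $D$.

\begin{lemma}\label{lem:reduction}
Setting $\zeta:=\sigma\nu\bar w$ defines a bijection between the W-multipliers and
the functions $\zeta\in L^2(\Omega)$ which satisfy $-c-\opL\zeta\in\TT^\circ$ and
\begin{equation}\label{eq:reduced}
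  \zeta=R(\zeta)\ \text{ on }\Oi,\qquad\zeta=0\ \text{ on }\Os.
\end{equation}
Under this bijection, $\bar z=-c-\opL\zeta$ and
$\nu(\bar\xi,\sigma\bar w)=(R(\zeta)-\zeta,\zeta)$. Furthermore, each $\zeta$ with
\eqref{eq:reduced} and each $h\in\R^n$ satisfy
\begin{equation}\label{eq:identity}
  h\cdot(c+\opL\zeta)
  =D(h)+\int_{\Omega_0}\bigl(q_h\zeta-q_h^+R(\zeta)\bigr)\,\mathrm d\omega.
\end{equation}
\end{lemma}
\begin{proof}
Given $\bar w$, equations \eqref{eq:Wp} and \eqref{eq:Wy} are equivalent to
$\bar\mu=\sigma^{-1}\opS_\nu\zeta$ and
$\bar\rho=-(\opA^\star)^{-1}(F'_y+\opH\bar\mu)$. Then \eqref{eq:Wx} becomes
$\bar z=-c-\opL\zeta$, and \eqref{eq:Wu} becomes
$\nu\bar\xi=g-\opT\zeta-\zeta$. Inserting this into \eqref{eq:Wsets} proves the
first two claims. By \eqref{eq:linearized} and $\opT^\star=\opT$,
\[
  h\cdot(c+\opL\zeta)=c\cdot h+\dual{q_h+\opT v_h}\zeta
  =D(h)+\dual{q_h}\zeta-\dual{v_h}{R(\zeta)}.
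\]
Since $v_h=\pi(q_h)$, condition \eqref{eq:reduced} implies that
$q_h\zeta-v_hR(\zeta)$ vanishes outside of $\Omega_0$. This gives
\eqref{eq:identity}.
\end{proof}

All negative statements below are obtained from one family of instances, which
also satisfies \cite[Assumption~4.1]{MW}.

\begin{example}[A scalar state with a biactive control]\label{ex:scalar}
Let $\Omega:=(0,1)$, $n:=1$, $\YY:=\WW:=\R$, $\opA:=1$,
$\opB u:=\int_0^1u\,\mathrm d\omega$, $\sigma:=1$, $u_a:=1$, and $u_b:=\infty$.
For $c\in\R$ and $\gamma\in\{-1,1\}$, we set
\[
  j(y):=(y-1)^4-y+2,\qquad F(x,y,u):=cx+\gamma y+(x-1)^2.
\]
Let $\Xad\subset[0,2]$ be a compact interval containing $\bar x:=1$. By
\eqref{eq:projection}, the optimal control is constant, and its value $y$ solves
$y=\max(1,x-4x(y-1)^3)$. Thus, $y=1$ for $x\le1$. For $x\ge1$, we have
$y\in[1,x]$ and $y=x-4x(y-1)^3$. In both cases,
$|y-1-(x-1)^+|\le8|x-1|^3$.

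At $(\bar x,\bar y,\bar u)=(1,1,1)$, we find $\bar\lambda=0$, $\Omega_0=\Omega$,
$\nu=-1$, $\opT=0$, $g=\gamma$, and $\opL\zeta=\int_0^1\zeta\,\mathrm d\omega$.
Moreover,
\[
  D(h)=ch+\gamma h^+,\qquad\Phi(1+h)-\Phi(1)=D(h)+h^2+O(|h|^3).
\]
Hence, this point is a strict local minimizer whenever it is B-stationary.
Writing $\zeta=\gamma\theta$ in Lemma~\ref{lem:reduction}, we see that the
W-multipliers correspond to the functions $\theta\in L^2(\Omega)$ with
\begin{equation}\label{eq:example}
  -c-\gamma\int_0^1\theta\,\mathrm d\omega\in\mathcal N_{\Xad}(1),
\end{equation}
and that $\nu(\bar\xi,\sigma\bar w)=\gamma\,\tau(\theta)$.
\end{example}

\subsection{Derivation of stationarity conditions}

We first show that sectors can be replaced by their edges. Let
$\alpha_\pm,\beta_\pm\colon\Omega\to\R$ be bounded measurable functions with
\begin{equation}\label{eq:order}
  \max(\alpha_+,\alpha_-)\le\min(\beta_+,\beta_-),
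\end{equation}
and define pointwise the cone
\begin{equation}\label{eq:Q}
  Q:=\R_+\tau([\alpha_+,\beta_+])\cup\bigl(-\R_+\tau([\alpha_-,\beta_-])\bigr).
\end{equation}
Its boundary $\bd Q$ consists of the rays through $\tau(\alpha_+)$,
$\tau(\beta_+)$, $-\tau(\alpha_-)$, and $-\tau(\beta_-)$. With $Q$, we associate
the functions
\begin{equation}\label{eq:m}
  \bigl(m_1(r),m_2(r)\bigr):=
  \begin{cases}
    (r,r)&\text{on }\Oi,\\
    (0,0)&\text{on }\Os,\\
    (\alpha_+r^+-\beta_-r^-,\ \beta_+r^+-\alpha_-r^-)&\text{on }\Omega_0.
  \end{cases}
\end{equation}
They satisfy Assumption~\ref{ass:abstract}: the inequality $\alpha_+\le\beta_-$
makes $m_1$ concave, $\alpha_-\le\beta_+$ makes $m_2$ convex, and
$\alpha_\pm\le\beta_\pm$ gives $m_1\le m_2$. Let $\MM$ be the corresponding
solution set of \eqref{eq:inclusion}.

\begin{lemma}\label{lem:edges}
The following statements are equivalent.
\begin{enumerate}
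\item The point $(\bar x,\bar y,\bar u)$ is stationary for $Q$.
\item There is $\zeta\in\MM$ with $-c-\opL\zeta\in\TT^\circ$.
\item The point $(\bar x,\bar y,\bar u)$ is stationary for $\bd Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
For real numbers $r\ne0$ and $\zeta$, we have
$(r-\zeta,\zeta)=r\,\tau(\zeta/r)$. Moreover, $(-\zeta,\zeta)\in Q$ holds only for
$\zeta=0$. At each point of $\Omega_0$, this gives
\begin{align*}
  (r-\zeta,\zeta)\in Q&\iff m_1(r)\le\zeta\le m_2(r),\\
  (r-\zeta,\zeta)\in\bd Q&\iff\zeta\in\{m_1(r),m_2(r)\}.
\end{align*}
Outside of $\Omega_0$, \eqref{eq:inclusion} coincides with \eqref{eq:reduced}.
Thus, the first two statements are equivalent by Lemma~\ref{lem:reduction}. By
Theorem~\ref{thm:bangbang}, the function $\zeta$ in the second statement can be
replaced by a bang-bang one without changing $\opL\zeta$, which gives the third
statement. The third implies the first since $\bd Q\subset Q$.
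\end{proof}

As a first consequence, two of the classical notions coincide for
\eqref{eq:IOC}.

\begin{theorem}\label{thm:CM}
For a feasible point of \eqref{eq:IOC}, C-stationarity, M-stationarity, and the
existence of a W-multiplier with $\bar\xi\bar w=0$ a.e.\ on $\Omega$ are
equivalent.
\end{theorem}
\begin{proof}
For $\alpha_\pm:=0$ and $\beta_\pm:=1$, we have $Q=\CC_{\textup C}$ and
$\bd Q=\CC_\perp$. Since $\CC_\perp\subset\CC_{\textup M}\subset\CC_{\textup C}$,
the claim follows from Lemma~\ref{lem:edges}. Outside of $\Omega_0$, the product
$\bar\xi\bar w$ vanishes by \eqref{eq:Wsets}.
\end{proof}

To obtain a condition which is stronger than C-stationarity, we use
B-stationarity.

\begin{theorem}\label{thm:main}
For a feasible point $(\bar x,\bar y,\bar u)$ of \eqref{eq:IOC}, the following
statements are equivalent.
\begin{enumerate}
\item The point is B-stationary.
\item For each measurable $\kappa\colon\Omega\to[0,1]$, the point is stationary
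  for $Y_\kappa$.
\item For each measurable $G\subset\Omega_0$, there is a W-multiplier with
\begin{equation}\label{eq:main}
  \bar\xi\bar w=0\ \text{ a.e.\ on }\Omega,\qquad
  \nu\bar\xi\ge0\ \text{ a.e.\ on }G,\qquad
  \nu\bar w\ge0\ \text{ a.e.\ on }\Omega_0\setminus G.
\end{equation}
\end{enumerate}
In particular, all three statements hold at every local minimizer of
\eqref{eq:IOC}.
\end{theorem}
\begin{proof}
Let the point be B-stationary, and fix $\kappa$. For $\alpha_+:=0$, $\beta_+:=1$,
and $\alpha_-:=\beta_-:=\kappa$, condition \eqref{eq:order} holds, and we have
$Q=P_\kappa$ and $\bd Q=Y_\kappa$. We apply Lemma~\ref{lem:fixed} to the functions
\eqref{eq:m} and
\[
  U(r,h):=\chi_{\Oi}r+\chi_{\Omega_0}\bigl(\vartheta(q_h)r^+-\kappa r^-\bigr).
\]
This map is continuous by Lemma~\ref{lem:derivative}, and
$m_1(r)\le U(r,h)\le m_2(r)$.

If $m_1(r)\le\zeta\le m_2(r)$, then $\zeta$ lies pointwise between $0$ and $r$,
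so $\zeta^2\le r\zeta$. For $r=tR(\zeta)$ with $t\in[0,1]$, positive
semidefiniteness of $\opT$ gives
$\norm\zeta^2\le t\dual{g-\opT\zeta}\zeta\le\norm g\norm\zeta$. Hence,
$\norm\zeta\le\norm g$, which is condition (a).

Now let $h\in\TT$ and $\zeta=U(r,h)$ with $r=R(\zeta)$. Then \eqref{eq:reduced}
holds, and on $\Omega_0$ we have
\[
  q_h\zeta-q_h^+r
  =\bigl(\vartheta(q_h)q_h-q_h^+\bigr)r^++\bigl(q_h^+-\kappa q_h\bigr)r^-
  \ge-|r|.
\]
From \eqref{eq:identity}, $D(h)\ge0$, and $\norm\zeta\le\norm g$, we infer
\[
  h\cdot(c+\opL\zeta)\ge-|\Omega|^{1/2}(1+\norm\opT)\norm g,
\]
which is condition (b). Thus, there is $\bar\zeta\in\MM$ with
$-c-\opL\bar\zeta\in\TT^\circ$. By Lemma~\ref{lem:edges}, the point is stationary
for $Y_\kappa$.

The third statement is the case $\kappa=\chi_G$ of the second one, because
$Y_1=\{(s,t)\in\CC_\perp\mid s\ge0\}$ and $Y_0=\{(s,t)\in\CC_\perp\mid t\ge0\}$.

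Finally, assume the third statement and fix $h\in\TT$. Choose a W-multiplier
satisfying \eqref{eq:main} for $G:=\Omega_0\cap\{q_h>0\}$, and let
$\zeta:=\sigma\nu\bar w$. The integrand in \eqref{eq:identity} equals
$-q_h\nu\bar\xi\le0$ on $G$ and $\sigma q_h\nu\bar w\le0$ on
$\Omega_0\setminus G$. Therefore, $D(h)\ge h\cdot(c+\opL\zeta)=-h\cdot\bar z\ge0$.
\end{proof}

We can now determine all fixed cones which give a necessary optimality condition.

\begin{theorem}\label{thm:classification}
Let $\CC\subset\R^2$ be any cone not depending on $\omega$, and set
\[
  \Theta_+:=\{\theta\in\R\mid\tau(\theta)\in\CC\},\qquad
  \Theta_-:=\{\theta\in\R\mid-\tau(\theta)\in\CC\}.
\]
The following statements are equivalent.
\begin{enumerate}
\item In every instance of \eqref{eq:IOC}, every local minimizer is stationary
  for $\CC$.
\item We have $[0,1]\subset\conv\Theta_+$ and
  $[0,1]\cap\conv\Theta_-\ne\varnothing$.
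\item There is a constant $\kappa\in[0,1]$ such that, in every instance of
  \eqref{eq:IOC}, every point which is stationary for $Y_\kappa$ is stationary
  for $\CC$.
\end{enumerate}
If $\CC\subset\CC_{\textup C}$, these statements hold if and only if $\CC$
contains $Y_\kappa$ for some constant $\kappa\in[0,1]$.
\end{theorem}
\begin{proof}
Assume the first statement. We use Example~\ref{ex:scalar} with the following
data.
\[
\begin{array}{c|c|c|c|c}
  \gamma&c&\Xad&D(h)\text{ for }h\in\TT&\text{condition \eqref{eq:example}}\\
  \hline
  1&0&[0,2]&h^+&\int\theta=0\\
  1&-1&[0,2]&h^-&\int\theta=1\\
  -1&1&[1,2]&0&\int\theta\le1\\
  -1&0&[0,1]&0&\int\theta\ge0
\end{array}
\]
In each row, $(1,1,1)$ is a local minimizer. Hence, some $\theta\in L^2(0,1)$
satisfies the condition in the last column and $\gamma\tau(\theta)\in\CC$ almost
everywhere. By the first two rows, $\Theta_+$ contains a number $\le0$ and a
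number $\ge1$. By the last two rows, $\Theta_-$ contains a number $\le1$ and a
number $\ge0$, so the interval $\conv\Theta_-$ meets $[0,1]$. This is the second
statement.

Assume the second statement. Pick $\kappa\in[0,1]\cap\conv\Theta_-$ as well as
$\alpha_+,\beta_+\in\Theta_+$ and $\alpha_-,\beta_-\in\Theta_-$ with
$\alpha_+\le0$, $\beta_+\ge1$, and $\alpha_-\le\kappa\le\beta_-$. Then
\eqref{eq:order} holds, and the cone \eqref{eq:Q} satisfies $Y_\kappa\subset Q$ and
$\bd Q\subset\CC$. Lemma~\ref{lem:edges} gives the third statement. The third
statement implies the first by Theorem~\ref{thm:main}.

If $\CC\subset\CC_{\textup C}$, then $\Theta_\pm\subset[0,1]$. The second
statement then says that $\{0,1\}\subset\Theta_+$ and $\Theta_-\ne\varnothing$,
i.e., that $\CC$ contains some $Y_\kappa$.
\end{proof}

\begin{remark}\label{rem:strict}
The first condition in \eqref{eq:main} answers the question in
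\cite[Remark~4.14]{MW} affirmatively, and the alternative with two nonzero
multipliers allowed there is never needed. Moreover, for each single measurable
$\kappa\colon\Omega\to[0,1]$, stationarity for $Y_\kappa$ implies M-stationarity
by $Y_\kappa\subset\CC_{\textup C}$ and Theorem~\ref{thm:CM}. The converse fails in
Example~\ref{ex:scalar}, whichever $\kappa$ is chosen. Indeed, take $\gamma=-1$,
$\Xad=[0,2]$, and $c\in(0,1)$ with $c\ne\int_0^1\kappa\,\mathrm d\omega$. Then
$D(h)<0$ for all $h\ne0$, so $(1,1,1)$ is a strict local maximizer. It is
M-stationary, since $\theta=\chi_{(0,c)}$ satisfies \eqref{eq:example}.
Stationarity for $Y_\kappa$ would force $\theta=\kappa$, which violates
\eqref{eq:example}.
\end{remark}

\begin{remark}\label{rem:nonconvex}
If $\Xad\subset\R^n_+$ is closed but not convex, \eqref{eq:D} still shows that
$D\ge0$ on the contingent cone to $\Xad$ at a local minimizer. The construction of
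the multipliers only uses that $\TT$ is a closed convex cone on which $D\ge0$.
Hence, the necessary conditions of Theorems~\ref{thm:main} and
\ref{thm:classification} remain valid with $\mathcal N_{\Xad}(\bar x)$ replaced by
the polar of any closed convex subcone of the contingent cone, for instance by
Clarke's normal cone.
\end{remark}

\begin{remark}
The absence of atoms, which was used in Lemma~\ref{lem:unique}, is essential.
Consider Example~\ref{ex:scalar} with $\gamma=1$, $c=-1/2$, and $\Xad=[0,2]$, and
replace $L^2(\Omega)$ by the space of constant functions. Then $D(h)=|h|/2$, so
$(1,1,1)$ is a strict local minimizer. Its only W-multiplier corresponds to
$\theta=1/2$ and satisfies $\bar\xi\bar w=1/4$. Thus, Theorem~\ref{thm:main} is
false for finite-dimensional control spaces.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BMN}
Bressan, A., Mazzola, M., Nguyen, K.T.:
The bang-bang theorem via Baire category. A dual approach.
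NoDEA Nonlinear Differential Equations Appl. \textbf{23} (2016)

\bibitem{BressanPiccoli}
Bressan, A., Piccoli, B.:
A Baire category approach to the bang-bang property.
J. Differential Equations \textbf{116}, 318--337 (1995)

\bibitem{DHMW}
Dempe, S., Harder, F., Mehlitz, P., Wachsmuth, G.:
Solving inverse optimal control problems via value functions to global optimality.
J. Global Optim. \textbf{74}, 297--325 (2019)

\bibitem{Gfrerer}
Gfrerer, H.:
Optimality conditions for disjunctive programs based on generalized
differentiation with application to mathematical programs with equilibrium
constraints.
SIAM J. Optim. \textbf{24}, 898--931 (2014)

\bibitem{GT}
Gilbarg, D., Trudinger, N.S.:
Elliptic Partial Differential Equations of Second Order.
Springer, Berlin (2001)

\bibitem{Haraux}
Haraux, A.:
How to differentiate the projection on a convex set in Hilbert space. Some
applications to variational inequalities.
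J. Math. Soc. Japan \textbf{29}, 615--631 (1977)

\bibitem{Harder}
Harder, F.:
New stationarity conditions between strong and M-stationarity for mathematical
programs with complementarity constraints.
arXiv:2109.01623 (2021)

\bibitem{HW19}
Harder, F., Wachsmuth, G.:
Optimality conditions for a class of inverse optimal control problems with
partial differential equations.
Optimization \textbf{68}, 615--643 (2019)

\bibitem{HW21}
Harder, F., Wachsmuth, G.:
M-stationarity for a class of MPCCs in Lebesgue spaces.
arXiv:2110.11693 (2021)

\bibitem{MW18}
Mehlitz, P., Wachsmuth, G.:
The limiting normal cone to pointwise defined sets in Lebesgue spaces.
Set-Valued Var. Anal. \textbf{26}, 449--467 (2018)

\bibitem{MW}
Mehlitz, P., Wachsmuth, G.:
Bilevel optimal control: existence results and stationarity conditions.
arXiv:1906.08026 (2019)

\bibitem{Mignot}
Mignot, F.:
Contr\^ole dans les in\'equations variationelles elliptiques.
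J. Funct. Anal. \textbf{22}, 130--185 (1976)

\bibitem{Phelps}
Phelps, R.R.:
Convex Functions, Monotone Operators and Differentiability, 2nd edn.
Lecture Notes in Mathematics 1364. Springer, Berlin (1993)

\bibitem{ScheelScholtes}
Scheel, H., Scholtes, S.:
Mathematical programs with complementarity constraints: stationarity,
optimality, and sensitivity.
Math. Oper. Res. \textbf{25}, 1--22 (2000)

\bibitem{YuWang}
Yu, J., Wang, L.S.:
Inverse optimal control with convex features and box constraints.
arXiv:2610.00033 (2026)

\end{thebibliography}

\end{document}
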